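# THE WORST-CASE VIOLATION TAIL OF RANDOM CONVEX PROGRAMS WITH REMOVED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random convex program (RCP) minimizes a linear objective under $N$ independent, identically distributed convex constraints. Suppose that an arbitrary rule removes $r$ constraints, and that the reduced problem has a unique solution, which violates all of them. The probability that this solution has violation probability above $\epsilon$ is known to be at most $\beta=\binom{r+k-1}{r}\Phi$, where $k$ bounds the number of support constraints and $\Phi$ is a binomial tail. We improve this bound to its true order. Consider almost surely feasible RCPs that either have $k$ variables or are nondegenerate with at most $k$ support constraints. For all $N\ge r+k$ and $\epsilon\le1/2$, the worst case of the probability is $y\ln(1+1/y)$ with $y=\beta/\ln(\mathrm e/\Phi)$, up to factors depending only on $k$. For fixed $k\ge2$, $\epsilon$, and confidence, the gain is a factor of order $\ln N$. For possibly unfeasible RCPs in $d$ variables, the known bound uses $k=d+1$. Here we give an explicit bound that is strictly smaller for every $r\ge1$. For fixed $d$, $\epsilon\le1/2$, and confidence, a second bound gains a factor of order $\sqrt{N\ln N}$. Optimality is claimed only in the feasible case.

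**Key words.** scenario optimization, constraint removal, chance constraints, LP-type problems, branching random walks

**AMS subject classifications.** 90C25, 90C15, 52A35, 60C05

## 1. Introduction

In a random convex program (RCP), a linear function of $x\in\mathbb R^d$ is minimized subject to convex constraints $f(x,\delta^{(i)})\le0$, $i=1,\dots,N$, whose parameters are drawn independently from a common distribution. The quality of a solution is measured by its violation probability $V$, the probability that it fails a fresh constraint [7, 8]. One often removes $r$ of the sampled constraints after seeing them, in order to lower the objective.

The basic guarantee for this practice is Calafiore's theorem [4, Theorem 4.1], found independently for feasible problems by Campi and Garatti [9]. It allows any removal rule, provided that the final solution violates the removed constraints. Let $\zeta$ be Helly's dimension of the problem, that is, its largest number of support constraints. Under uniqueness and nondegeneracy assumptions, the theorem reads

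$$\mathbb P^N\{V>\epsilon\}\le\beta_{r,\zeta}(\epsilon)\le\beta_{r,d+1}(\epsilon),\tag{1.1}$$

where

$$\beta_{r,k}(\epsilon)\doteq\binom{r+k-1}{r}\Phi(\epsilon;r+k-1,N),\qquad \Phi(\epsilon;q,N)\doteq\sum_{j=0}^q\binom Nj\epsilon^j(1-\epsilon)^{N-j}.$$

Feasible problems have $\zeta\le d$, and the value $d+1$ accounts for unfeasible realizations.

The coefficient in front of $\Phi$ can be dropped for special removal schemes, as Romao, Papachristodoulou, and Margellos showed [17]. Further results for specific rules appear in [5, 6]. For arbitrary rules, (1.1) is, to our knowledge, still the best published bound; see [5, section 7].

This paper improves both bounds in (1.1) and leaves the rule arbitrary. Put

$$\psi(y)\doteq y\ln(1+1/y),\qquad L\doteq\ln\frac{\mathrm e}{\Phi(\epsilon;r+k-1,N)}.\tag{1.2}$$

The function $\psi$ increases from $0$ to $1$. Consider an almost surely feasible RCP that either has $k$ variables or is nondegenerate with unique solutions and Helly's dimension at most $k$. We prove that, for $\epsilon\le1/2$,

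$$\mathbb P^N\{V>\epsilon\}\le C_k\,\psi\big(\beta_{r,k}(\epsilon)/L\big).\tag{1.3}$$

We also show that, for all $N$, $r$, and $\epsilon$, some program and rule attain the right-hand side up to a factor depending only on $k$. In particular, for $k\ge2$ the left-hand side can be small for every such program and rule while $\beta_{r,k}(\epsilon)$ tends to infinity.

Without any feasibility or nondegeneracy assumption, we replace $\beta_{r,d+1}(\epsilon)$ by

$$\hat\beta_{r,d}(\epsilon)\doteq\beta_{r,d}(\epsilon)+\binom{r+d}{r}\binom N{r+d}\epsilon^{r+d}(1-\epsilon)^{N-r-d},\tag{1.4}$$

which is strictly smaller for $r\ge1$. For $\epsilon\le1/2$, this quantity can in turn be reduced as in (1.3).

The bound (1.1) is the expected number of bad solutions among which a rule can choose. We show that bad solutions must occur in clusters. Apart from the most expensive ones, all candidate solutions are violated by most of the constraints in certain common test sets. When a candidate is bad, the sample is therefore likely to underrepresent these sets, and that rare event has to be paid for only once.

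Our constant $C_k$ is large, so (1.3) settles the order of the tail but is not meant for numerical use. The bound (1.4) contains no unspecified constant.

Section 2 fixes the setting and states three combinatorial lemmas. Section 3 contains the upper bounds and section 4 the matching lower bound. Section 5 translates the results into the number of constraints that may be removed. Four auxiliary proofs are collected in Appendix A.

## 2. Setting, assumptions, and preliminary facts

Let $\Omega\subset\mathbb R^d$ be nonempty, compact, and convex, and let $\delta^{(1)},\delta^{(2)},\dots$ be independent with law $\mathbb P$. For a finite index set $I$, consider

$$P[I]:\quad\min_{x\in\Omega}\ c^\top x\quad\text{subject to}\quad f(x,\delta^{(i)})\le0,\ i\in I.$$

*Assumption 1.* For each $\delta$, the function $f(\cdot,\delta)$ is convex and lower semicontinuous.

Assumption 1 holds throughout. As usual, $f$ and the optimal values and solutions are taken to be measurable.

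Write $J(I)$ for the optimal value, with $J(I)=+\infty$ if $P[I]$ is unfeasible, and $x(I)$ for the solution when it is unique. The set of *support constraints* is $\mathrm{Sc}(I)=\{i\in I:J(I\setminus i)<J(I)\}$. Problem $P[I]$ is *nondegenerate* if $J(\mathrm{Sc}(I))=J(I)$. We call the RCP *feasible* if every $P[I]$ is feasible with probability one. The next assumption involves an integer $k\ge1$.

*Assumption 2.* For every finite nonempty $I$, with probability one, $P[I]$ either is unfeasible or is nondegenerate with a unique solution and at most $k$ support constraints.

The proof of (1.1) in [4] uses nondegeneracy at all sample sizes, including for unfeasible realizations. This requirement forces the RCP to be feasible, because a sample made of two unfeasible halves has no support constraints. That setting is thus the case of a feasible RCP satisfying Assumption 2 with $k=\zeta$.

Let $V(x)=\mathbb P\{\delta:f(x,\delta)>0\}$. We treat all removal rules at once through the following event.

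**Definition 2.1** (bad event). *$\mathcal B$ is the event that there exists $R\subseteq\{1,\dots,N\}$ with $|R|=r$ such that $P[\{1,\dots,N\}\setminus R]$ has a unique solution $x$, this solution violates every constraint in $R$, and $V(x)>\epsilon$.*

The event in (1.1) is contained in $\mathcal B$ for every rule admitted in [4, Procedure 4.1].

### 2.1. Ordered bases

Let Assumption 2 hold. We pad the support sets by means of labels, as in [14] and [4, section 2.1]. Attach to each scenario an independent label $t$, uniform on $(0,1)$. We write $\xi=(\delta,t)$ and keep the symbol $\mathbb P$ for its law.

A *basis* is a collection $B$ of $k$ labeled scenarios whose problem is feasible. Define

$$W(B)\doteq\Big\{(\delta,t):\ f(x(B),\delta)>0\ \text{ or }\ t>\min_{i\in B\setminus\mathrm{Sc}(B)}t_i\Big\},\qquad v(B)\doteq\mathbb P(W(B)),$$

with $\min\emptyset=+\infty$. Then $v(B)\ge V(x(B))$.

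The *key* of $B$ is the pair $(J(B),\sum_{i\in B}t_i)$. One basis is *higher* than another if its key is lexicographically larger. The law of the key has no atoms, even when all but one of the members of $B$ are fixed.

**Lemma 2.2.** *With probability one, every finite labeled sample has the following properties.*

1. *If the basis $B'$ is higher than the basis $B$, then some member of $B'\setminus B$ lies in $W(B)$.*
2. *Every $I$ with $|I|\ge k$ and $P[I]$ feasible contains a basis $B$ such that $x(B)=x(I)$ and no member of $I\setminus B$ lies in $W(B)$.*

**Lemma 2.3.** *Let $0\le j<k$ and $0<s\le1$. For almost every $j$-tuple $A$ of labeled scenarios,*

$$\mathbb P^{k-j}\{A':\ (A,A')\text{ is a basis and }v(A,A')\le s\}\le s^{k-j}.$$

A *top family* $\mathcal H$ consists of all bases whose keys lie in a given upper set of the lexicographic order. The family $\mathcal A$ of all bases is an example. Put

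$$\mu_{\mathcal H}(s)\doteq\mathbb P^k\{B\in\mathcal H:v(B)\le s\}.$$

**Lemma 2.4.** *If the RCP is feasible and $\mathcal H$ is a top family, then $\mu_{\mathcal H}(s)/s^k$ is nonincreasing on $(0,1]$.*

These lemmas are proved in sections A.1–A.3.

## 3. Upper bounds on the violation tail

Recall the notation (1.2) and (1.4).

**Theorem 3.1** (feasible programs). *Consider a feasible RCP, and suppose that Assumption 2 holds or that $k=d$. There is a constant $C_k$, depending only on $k$, such that for all $r\ge0$, $N\ge r+k$, and $\epsilon\in(0,1/2]$,*

$$\mathbb P^N\{\mathcal B\}\le C_k\,\psi\big(\beta_{r,k}(\epsilon)/L\big).\tag{3.1}$$

**Theorem 3.2** (no feasibility assumption). *Suppose that Assumption 2 holds or that $k=d$. For all $r\ge0$, $N\ge r+k$, and $\epsilon\in(0,1)$,*

$$\mathbb P^N\{\mathcal B\}\le\hat\beta_{r,k}(\epsilon).\tag{3.2}$$

*If $\epsilon\le1/2$, then also*

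$$\mathbb P^N\{\mathcal B\}\le C_k\,\psi\big(\hat\beta_{r,k}(\epsilon)/L\big).\tag{3.3}$$

For $r\ge1$, Pascal's rule gives

$$\hat\beta_{r,d}(\epsilon)=\beta_{r,d+1}(\epsilon)-\binom{r+d-1}{r-1}\Phi(\epsilon;r+d-1,N),$$

so (3.2) strictly improves the second bound in (1.1).

### 3.1. Preliminaries

Assumption 2 is in force until section 3.3. The letters $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line. Put $\Phi_0=\Phi(\epsilon;r+k-1,N)$. Let $\bar\beta$ stand for $\beta_{r,k}(\epsilon)$ in the setting of Theorem 3.1 and for $\hat\beta_{r,k}(\epsilon)$ in that of Theorem 3.2.

Call a basis $B$ in the sample *bad* if $v(B)>\epsilon$ and exactly $r$ of the other $N-k$ scenarios lie in $W(B)$. Applying Lemma 2.2(2) to the retained constraints shows that $\mathcal B$ implies the existence of a bad basis.

Define the *weight* of a top family by

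$$\eta(\mathcal H)\doteq\sup_{\epsilon\le s\le1}\mu_{\mathcal H}(s)/s^k .$$

Lemma 2.3 gives $\eta(\mathcal A)\le1$. Top families are nested, and their $\mathbb P^k$-measures fill the interval $[0,\mathbb P^k(\mathcal A)]$ because the key has no atoms. The weight is a Lipschitz function of this measure. Hence every number in $[0,\eta(\mathcal A)]$ is the weight of some top family.

**Lemma 3.3.** *If $r\le(N-k)\epsilon$, the expected number of bad bases in a top family $\mathcal H$ is at most $\eta(\mathcal H)\bar\beta$.*

*Proof.* Write $\eta=\eta(\mathcal H)$. The expectation equals $\int_{(\epsilon,1]}b\,\mathrm d\mu_{\mathcal H}$, where

$$b(s)=\binom Nk\binom{N-k}{r}s^r(1-s)^{N-k-r}.$$

This function is nonincreasing on $[\epsilon,1]$. The incomplete beta integral gives

$$\beta_{r,k}(\epsilon)=\int_\epsilon^1b(s)\,\mathrm d(s^k),\qquad\hat\beta_{r,k}(\epsilon)=\epsilon^kb(\epsilon)+\int_\epsilon^1b(s)\,\mathrm d(s^k).\tag{3.4}$$

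We always have $\mu_{\mathcal H}(s)-\mu_{\mathcal H}(\epsilon)\le\eta s^k$ for $s\ge\epsilon$. Since $b$ is nonnegative and nonincreasing, comparing distribution functions bounds the expectation by $\eta\hat\beta_{r,k}(\epsilon)$.

For a feasible RCP, Lemma 2.4 gives $\mu_{\mathcal H}(\epsilon)=\eta\epsilon^k$. Then $\mu_{\mathcal H}(s)-\mu_{\mathcal H}(\epsilon)\le\eta(s^k-\epsilon^k)$, and the bound becomes $\eta\beta_{r,k}(\epsilon)$. $\square$

We next construct the test sets. A set $Q$ is *nearly inside* $W$ if $\mathbb P(Q\setminus W)\le\mathbb P(Q)/8$.

**Lemma 3.4.** *Let $\mathcal H$ be a top family of weight $\eta>0$. On an auxiliary probability space there are random sets $Q_1,\dots,Q_k$ of labeled scenarios such that*

1. *$\mathbb P(Q_j)\ge\frac12(4k)^{-k}\eta\epsilon$ for all $j$, almost surely;*
2. *for almost every basis $B\notin\mathcal H$, with probability at least $8^{-k}$, some $Q_j$ is nearly inside $W(B)$.*

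*Proof.* Choose $s\ge\epsilon$ with $\mu_{\mathcal H}(s)\ge\eta s^k/2$, and let $\mathcal G=\{B\in\mathcal H:v(B)\le s\}$. For a $j$-tuple $A$, put

$$\ell(A)=\mathbb P^{k-j}\{A':(A,A')\in\mathcal G\}.$$

For $j=k$ this is the indicator of $\mathcal G$. By Lemma 2.3, $\ell(A)\le s^{k-j}$ almost everywhere. For $j<k$ and $\ell(A)>0$, define

$$Q(A)=\{\xi:\ \ell(A,\xi)\ge\ell(A)/(4ks)\}.$$

We claim that, for almost every such $A$,

$$\mathbb P(Q(A))\ge\frac{\ell(A)}{4k\,s^{k-j-1}}.\tag{3.5}$$

Split the completions of $A$ in $\mathcal G$ by their keys into a lower and an upper half, each of measure $\ell(A)/2$. By Lemma 2.2(1) and Fubini's theorem, the lower half contains an $A_0$ such that almost every completion in the upper half has a member in $W_0=W(A,A_0)$. Since $\mathcal G$ is symmetric and $\mathbb P(W_0)\le s$,

$$\frac{\ell(A)}2\le k\int_{W_0}\ell(A,\xi)\,\mathrm d\mathbb P(\xi)\le\frac{\ell(A)}4+k\,s^{k-j-1}\,\mathbb P(Q(A)).$$

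This proves (3.5).

For $j=1,\dots,k$, set $Q_j=Q(a_1,\dots,a_{j-1})$ and draw $a_j$ from $\mathbb P(\cdot\mid Q_j)$. The law of $(a_1,\dots,a_j)$ is absolutely continuous with respect to $\mathbb P^j$, so the exceptional null sets are avoided. By induction,

$$\ell(a_1,\dots,a_j)\ge\tfrac12\eta(4k)^{-j}s^{k-j}.$$

Together with (3.5), this proves part 1. It also shows that $(a_1,\dots,a_k)\in\mathcal G$.

For almost every basis $B\notin\mathcal H$, Lemma 2.2(1) now implies that almost surely some $a_j$ lies in $W(B)$. Let $p$ be the probability in part 2. Let $q_j$ be the probability that none of $Q_1,\dots,Q_j$ is nearly inside $W(B)$ and none of $a_1,\dots,a_j$ lies in $W(B)$. Then $q_0=1$, $q_k=0$, and $q_j\ge(q_{j-1}-p)/8$. Iterating gives $0\ge8^{-k}-p/7$, which proves part 2. $\square$

Put

$$\theta=\Big(1-\frac r{N\epsilon}\Big)_+,\qquad T=\theta^2N\epsilon .$$

**Proposition 3.5.** *Let $\theta>0$ and $r\le(N-k)\epsilon$. Let $\mathcal H\subseteq\mathcal H'$ be top families of weights $\eta>0$ and $\eta'$. The probability that the sample contains a bad basis $B\in\mathcal H'\setminus\mathcal H$ with $v(B)\le3/4$ is at most*

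$$C\,\mathrm e^{-c\eta T}(1+\eta'\bar\beta).$$

*Proof.* For a set $Q$, let $\nu=N\mathbb P(Q)$. Call $Q$ *deficient* if it contains at most $(1-\theta/4)\nu$ of the $N$ labeled scenarios. By Chernoff's bound, a fixed $Q$ is deficient with probability at most $\mathrm e^{-\theta^2\nu/32}$.

Take the sets $Q_j$ of Lemma 3.4 for $\mathcal H$, independent of the sample. Each of them has $\theta^2\nu\ge c\eta T$. Let $D$ be the conditional probability, given the sample, that some $Q_j$ is deficient. The event $\mathcal E=\{D\ge8^{-k}/2\}$ depends on the sample only, and Markov's inequality gives

$$\mathbb P^N\{\mathcal E\}\le C\mathrm e^{-c\eta T}.\tag{3.6}$$

Now fix $k$ indices and the values of their scenarios. Suppose that these form a basis $B\notin\mathcal H$ for which Lemma 3.4(2) holds and $v=v(B)\in(\epsilon,3/4]$. Condition on $B$ being bad, and on which $r$ scenarios lie in $W=W(B)$. The other $N-k$ scenarios are then independent. Of these, $r$ have law $\mathbb P(\cdot\mid W)$ and the rest have law $\mathbb P(\cdot\mid W^c)$.

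Let $Q$ be nearly inside $W$, and put $\gamma=\mathbb P(Q\setminus W)/\mathbb P(Q)\le1/8$ and $\rho=r/N$. The expected number of these $N-k$ scenarios in $Q$ is at most

$$\nu\Big[(1-\gamma)\frac\rho v+\gamma\frac{1-\rho}{1-v}\Big]=\nu\Big[1-\frac{v-\rho}{v}\Big(1-\frac\gamma{1-v}\Big)\Big]\le\Big(1-\frac\theta2\Big)\nu .$$

The members of $B$ add at most $k$ to the count. If $k\le\theta\nu/8$, then $Q$ can fail to be deficient only through an upward deviation of at least $\theta\nu/8$. By Bernstein's inequality, this has probability at most $\mathrm e^{-\theta^2\nu/140}$. If $k>\theta\nu/8$, then $\theta^2\nu<8k$. In both cases, the conditional probability that $Q$ is not deficient is at most $\mathrm e^{k-\theta^2\nu/140}$.

Consider the auxiliary event that some $Q_j$ is nearly inside $W$, which has probability at least $8^{-k}$. If the sample is outside $\mathcal E$, then on at least half of this event the first such $Q_j$ is not deficient. Fubini's theorem and Markov's inequality therefore give

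$$\mathbb P^N\{\mathcal E^c\mid B,\ B\text{ is bad}\}\le C\mathrm e^{-c\eta T}.$$

We integrate over $B\in\mathcal H'\setminus\mathcal H$, sum over the choices of indices, and use Lemma 3.3. The probability that $\mathcal E$ fails and a bad basis of the stated kind exists is then at most $C\mathrm e^{-c\eta T}\eta'\bar\beta$. Adding (3.6) completes the proof. $\square$

### 3.2. Proof of Theorems 3.1 and 3.2

If $r\le(N-k)\epsilon$, then (3.2) follows from Lemma 3.3 with $\mathcal H=\mathcal A$. Otherwise, (3.4) shows that $\hat\beta_{r,k}$ has derivative $s^kb'(s)\ge0$ on $(0,\epsilon]$. Hence $\hat\beta_{r,k}(\epsilon)\ge\hat\beta_{r,k}(0)\ge1$, and (3.2) is trivial.

We prove (3.1) and (3.3) together. Let $\epsilon\le1/2$ and put

$$y=\bar\beta/L,\qquad u=\ln(\mathrm e+1/y).$$

We may assume $y\le1$, since otherwise $\psi(y)\ge\ln2$. Then $u\ge1$, $\mathrm e^{-u}\le y$, and $yu\le2\psi(y)$. It therefore suffices to prove $\mathbb P^N\{\mathcal B\}\le Cyu$.

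*Step 1: reductions.* We first show that

$$L\le4T+3.\tag{3.7}$$

A $\mathrm{Bin}(N,r/N)$ variable is at most $r$ with probability at least $1/2$. If $r\ge N\epsilon$, this gives $\Phi_0\ge1/2$, and (3.7) holds. If $r<N\epsilon$, the relative entropy of $\mathrm{Bin}(N,r/N)$ with respect to $\mathrm{Bin}(N,\epsilon)$ is at most

$$\frac{N(\epsilon-r/N)^2}{\epsilon(1-\epsilon)}\le2T .$$

The data processing inequality, applied to the event that the variable is at most $r$, gives $\frac12\ln(1/\Phi(\epsilon;r,N))-\ln2\le2T$. This implies (3.7).

If $L<8k+6$, then $y\ge\Phi_0/L\ge c$ and there is nothing to prove. Otherwise (3.7) gives $T\ge L/8$ and $T>k$. The latter inequality implies $\theta>0$ and $r<(N-k)\epsilon$.

If $L\le2u$, Lemma 3.3 yields $\mathbb P^N\{\mathcal B\}\le\bar\beta\le2yu$. So we may also assume $L>2u$.

*Step 2: bases with $v(B)>3/4$.* From the definitions, $\bar\beta\le2N^{k+1}\Phi_0$. Hence

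$$u\ge\ln(1/\bar\beta)\ge L-1-\ln(2N^{k+1}).$$

Since $L>2u$, it follows that $y\ge\mathrm e^{-u}\ge1/(2\mathrm eN^{k+1})$. As $r\le(N-k)/2$, Hoeffding's inequality bounds the expected number of bad bases with $v(B)>3/4$ by

$$N^k\mathrm e^{-(N-k)/8}\le Cy.$$

*Step 3: the remaining bases.* Let $K=8/c$, where $c$ is the constant in Proposition 3.5, and put $\eta_i=2^iKu/L$. Let $q\ge0$ be the first index with $\eta_q\ge\eta(\mathcal A)$. Choose top families $\mathcal H_i$ of weight $\eta_i$ for $i<q$, and let $\mathcal H_q=\mathcal A$.

We have $c\eta_iT\ge2^iu$ and $\eta_i\bar\beta=2^iKyu$. Apply Lemma 3.3 to $\mathcal H_0$ and Proposition 3.5 to each pair $\mathcal H_i\subseteq\mathcal H_{i+1}$. Together with Step 2, this gives

$$\mathbb P^N\{\mathcal B\}\le Cy+Kyu+C\sum_{i\ge0}\mathrm e^{-2^iu}\big(1+2^{i+1}Kyu\big)\le C\big(yu+\mathrm e^{-u}\big)\le Cyu.$$

Both theorems are thus proved under Assumption 2.

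### 3.3. The case $k=d$ without Assumption 2

We use a random enlargement of the constraints, an idea taken from [8]. Let $X(\delta)=\{x\in\Omega:f(x,\delta)\le0\}$, and let $U_i$ be independent and uniform on $(0,1)$. For $\tau>0$, consider

$$P_\tau[I]:\quad\min_{x\in\Omega}\ c^\top x+\tau\|x\|^2\quad\text{subject to}\quad\operatorname{dist}(x,X(\delta^{(i)}))\le\tau U_i,\ i\in I,$$

where the distance to the empty set is infinite. This program is feasible whenever $P[I]$ is, and its solution is then unique. Sections 2.1–3.2 do not use linearity of the objective, so they apply to $P_\tau$ once Assumption 2 is checked.

Since $U_j$ has a density, almost surely no constraint $j\notin I'$ is active at the solution of $P_\tau[I']$. Let $P_\tau[I]$ be feasible. Any $I'\subseteq I$ with the same value has the same solution, and hence contains all active constraints. By convexity, the active constraints alone give that value. They are therefore exactly the support constraints, and the problem is nondegenerate.

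Now apply Helly's theorem to the constraint sets and the set of points of $\Omega$ with strictly smaller objective. It shows that some $d$ or fewer constraints give the same value. Thus Assumption 2 holds for $P_\tau$ with $k=d$.

Suppose that $\mathcal B$ occurs, with removed set $R$ and solution $x$. By compactness and the uniqueness of $x$, the corresponding solution of $P_\tau$ tends to $x$ as $\tau\to0$. Every constraint violated by $x$ is at positive distance from $x$. Hence, for all small $\tau$, the perturbed solution violates the enlarged constraints in $R$ and, by Fatou's lemma, has violation probability above $\epsilon$.

Writing $\mathcal B_\tau$ for the bad event of $P_\tau$, a second use of Fatou's lemma gives $\mathbb P^N\{\mathcal B\}\le\liminf_n\mathbb P^N\{\mathcal B_{1/n}\}$. This completes the proofs. $\square$

### 3.4. Relation to earlier results

For $r=0$, the bound (3.2) equals $\Phi(\epsilon;k,N)$. This case is known; see [4, Theorem 3.3] and, for general ordered rules, [6, Theorem 1]. Likewise, Lemma 3.3 for a feasible RCP and $\mathcal H=\mathcal A$ is the computation behind (1.1).

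Clarkson, Gärtner, Lengler, and Szedlák [10] bound the *expected* violation after arbitrary removal in abstract settings. They do not determine the order of its tail.

The logarithmic gain in (3.1) is analogous to Bramson's correction to the first moment estimate for branching Brownian motion [3]. The successive choice of high-degree elements in Lemma 3.4 is in the spirit of the container method [2, 18].

## 4. A matching lower bound

**Theorem 4.1.** *For each $k\ge1$ there is $c_k>0$ with the following property. For all $r\ge0$, $N\ge r+k$, and $\epsilon\in(0,1)$, there is a feasible RCP in $k$ variables that satisfies Assumptions 1 and 2 and has*

$$\mathbb P^N\{\mathcal B\}\ge c_k\,\psi\big(\beta_{r,k}(\epsilon)/L\big).$$

*For this RCP, some permutation-invariant rule almost surely removes $r$ constraints that its solution violates, and it has $V>\epsilon$ on $\mathcal B$.*

Theorem 3.1 is therefore optimal, up to the constant, within the hypotheses of [4]. Our construction lets the sample itself select among independent random orderings. A similar device is used for compression schemes in [15].

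### 4.1. A branching model

Put $m=r+k$, $a_i=1/(N-i+1)$, and $h=-\ln(1-\epsilon)$. A *path* is a $(k-1)$-subset $\pi$ of $\{1,\dots,m-1\}$. Take independent standard exponential variables $E_{i,A}$, indexed by $i\le m$ and $A\subseteq\{1,\dots,i-1\}$. Define

$$S_\pi=\sum_{i=1}^ma_i\,E_{i,\,\pi\cap\{1,\dots,i-1\}}.$$

This is a directed polymer on a tree in the sense of [11]. Two distinct paths share exactly their first $j$ variables, where $j$ is the least element of their symmetric difference.

We use Rényi's representation: the negative logarithms of $n$ independent uniform variables, arranged increasingly, have independent exponential increments with means $1/n,1/(n-1),\dots$. In particular, $\Pr\{S_\pi>h\}=\Phi_0$.

For a fixed path, let $p_j$ be the conditional probability of $\{S_\pi>h\}$ given its first $j$ variables. The following estimate is proved in section A.4.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that, for $1\le j\le m/2$ and $\lambda_j=C_0(1+jL/m)$,*

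$$\Pr\{S_\pi>h,\ p_j>\mathrm e^{\lambda_j}\Phi_0\}\le\Phi_0/4 .$$

**Proposition 4.3.** *With $y=\beta_{r,k}(\epsilon)/L$, we have $\Pr\{\max_\pi S_\pi>h\}\ge c\,\psi(y)$.*

*Proof.* Let $u=\ln(\mathrm e+1/y)$. From $\Phi_0\le\beta_{r,k}(\epsilon)\le m^{k-1}\Phi_0$ and the definition of $\psi$, we obtain

$$u\le3L,\qquad L\le u+k\ln m+1,\qquad\psi(y)\le\min\{yu,\ C\mathrm e^{-u/4}\}.\tag{4.1}$$

If $k=1$, or if $m$ is bounded in terms of $k$, then $\psi(y)\le3\beta_{r,k}(\epsilon)\le C\Phi_0$ and a single path suffices. Assume therefore that $k\ge2$ and that $m$ is large in terms of $k$. Put

$$\gamma=\frac1{4C_0k},\qquad j_1=\Big\lfloor\frac{\gamma mu}{6L}\Big\rfloor,\qquad j_2=\lfloor\gamma m\rfloor .$$

By (4.1), $u/L\ge1/(2+k\ln m)$, and so $\sqrt m\le j_1\le j_2/2$. Also by (4.1),

$$\mathrm e^{\lambda_{j_1}}\le C\mathrm e^{u/4},\qquad\mathrm e^{\lambda_{j_2}}\le C\mathrm e^{u/4}m^{1/4}.\tag{4.2}$$

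Consider the paths with one element in $[1,j_1]$ and all the others in $(j_1,j_2]$. Their number is $n=j_1\binom{j_2-j_1}{k-2}\ge c\,m^{k-1}u/L$, whence $n\Phi_0\ge c\,yu$. For each of them, let

$$G_\pi=\{S_\pi>h,\ p_{j_1}\le\mathrm e^{\lambda_{j_1}}\Phi_0,\ p_{j_2}\le\mathrm e^{\lambda_{j_2}}\Phi_0\}.$$

Let $Z$ count the events $G_\pi$ that occur. Lemma 4.2 gives $\mathbb EZ\ge n\Phi_0/2$.

Let $j\in\{j_1,j_2\}$, and suppose that $\pi\neq\pi'$ share at most $j$ variables. Write $\mathcal F_j$ for the $\sigma$-field of the first $j$ variables of $\pi$. Conditional independence and Jensen's inequality give

$$\Pr(G_\pi\cap G_{\pi'})\le\mathbb E\big[\Pr(G_\pi\mid\mathcal F_j)^2\big]\le\mathrm e^{\lambda_j}\Phi_0^2 .$$

Paths with different least elements share at most $j_1$ variables. At most $n^2/j_1$ ordered pairs of distinct paths have the same least element, and these share at most $j_2$ variables. By (4.1) and (4.2),

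$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le4\Big(\frac1{n\Phi_0}+\mathrm e^{\lambda_{j_1}}+\frac{\mathrm e^{\lambda_{j_2}}}{j_1}\Big)\le\frac C{\psi(y)} .$$

The claim follows from $\Pr\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2$. $\square$

### 4.2. Proof of Theorem 4.1

*The program.* Fix a large integer $M$, and consider words over the alphabet $\{0,\dots,M\}$. A scenario $\delta$ consists of independent uniform variables on $(0,1)$: one variable $Y_w$ for each word $w$ of length less than $k$, and further variables $Z_1,\dots,Z_k$.

Call $\lceil MY_w\rceil$ the *letter* of $\delta$ at $w$. Say that $\delta$ is *dormant* at $w=w_1\cdots w_j$ if, for some $i\le j$, its letter at $w_1\cdots w_{i-1}$ equals $w_i$. Let $b_w(\delta)$ be $0$ if $\delta$ is dormant at $w$, and its letter at $w$ otherwise.

Define numbers $z_w\ge0$ by $z_\emptyset=0$ and

$$z_{wb}=z_w+z_w^2+\tau_jb\qquad(w\text{ of length }j-1).$$

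Let $\phi_{j,\delta}$ be the piecewise linear function that interpolates $z_w\mapsto z_{wb_w(\delta)}$ over all words of length $j-1$, extended linearly to $\mathbb R$. For $j=1$ it is a constant.

Choose $\tau_1,\dots,\tau_k>0$ successively and sufficiently small. Since $z+z^2$ is strictly convex and increasing for $z\ge0$, words of equal length then have distinct $z_w$. Moreover, each of the finitely many functions $\phi_{j,\delta}$ with $j\ge2$ is convex and strictly increasing.

With $x_0=0$ and a small $\tau_0>0$, the RCP minimizes $x_k$ under the constraints

$$f(x,\delta)=\max_{1\le j\le k}\big(\phi_{j,\delta}(x_{j-1})+\tau_0Z_j-x_j\big)\le0.$$

The domain is $\Omega=[-1,K]^k$ with $K$ sufficiently large. By strict monotonicity, every $P[I]$ with $I\ne\emptyset$ has the unique solution

$$x_j=\max_{i\in I}\big(\phi_{j,\delta^{(i)}}(x_{j-1})+\tau_0Z_j^{(i)}\big),\qquad j=1,\dots,k.\tag{4.3}$$

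The variables $Z^{(i)}_j$ are independent of $x_{j-1}$, so each maximum is almost surely attained only once. Deleting a maximizer lowers $x_k$, and the maximizers alone reproduce the solution. Hence the RCP is feasible and satisfies Assumption 2.

*Paths as removal sets.* Given a path $\pi=\{s_1<\dots<s_{k-1}\}$, put $s_0=0$ and $s_k=m$. Start with the empty word $w$ and a pool containing all $N$ scenarios. At stage $j=1,\dots,k$, proceed as follows.

1. Sort the pool by decreasing $Y_w$.
2. Remove the first $s_j-s_{j-1}-1$ scenarios and *select* the next one. Let $Y^{[j]}$ be its value of $Y_w$ and $w_j$ its letter at $w$.
3. Take the removed and selected scenarios out of the pool, and append $w_j$ to $w$.

In total, $r$ scenarios are removed.

Say that a *tie* occurs if two scenarios have the same letter at a word read by some path. The word read at a given stage depends only on variables attached to shorter words. A tie therefore has probability at most $2^mN^2/M$.

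Without ties, different sequences $(s_1,\dots,s_{j-1})$ lead to different words. Reveal the variables in order of word length. Until a tie occurs, each such sequence reads a fresh set of $N-s_{j-1}$ independent uniform variables. By Rényi's representation, the sample can thus be coupled with the branching model so that, if there is no tie,

$$\prod_{j=1}^kY^{[j]}=\mathrm e^{-S_\pi}\qquad\text{for every path }\pi .$$

*The violation probability.* Assume that there is no tie, and fix a path. At stage $j$, the previously selected scenarios are dormant and those in the pool are not. If $\tau_0$ were zero, (4.3) applied to the retained constraints would therefore give $x_j=z_{w_1\cdots w_j}$.

Only finitely many words and functions are involved. So, for small enough $\tau_0$, the actual solution $x$ violates every $\delta$ such that $b_{w_1\cdots w_{j-1}}(\delta)>w_j$ for some $j$. In particular, it violates all $r$ removed constraints.

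A fresh scenario is dormant somewhere along the word with probability at most $k/M$. Hence

$$V(x)\ge1-\prod_{j=1}^k\frac{w_j}M-\frac kM\ge1-\mathrm e^{-S_\pi}-\frac{2k}M .$$

It follows that $\liminf_{M\to\infty}\mathbb P^N\{\mathcal B\}\ge\Pr\{\max_\pi S_\pi>h\}$. For large $M$, Proposition 4.3 gives the stated bound.

*The rule.* Consider all $r$-sets whose removal gives a solution violating all of their members. Choose the one with the largest $V$, and break ties by the lexicographic order of the solutions. Such a set exists almost surely, since one may remove the $r$ largest terms in (4.3) for $j=1$. This rule has the required properties. $\square$

## 5. How many constraints can be removed

Write $r=N\epsilon-z\sqrt{N\epsilon(1-\epsilon)}$ with $z\ge0$. Thus $z$ is the safety margin, measured in standard deviations.

**Corollary 5.1.** *Fix $k\ge2$, $d\ge1$, $\epsilon\in(0,1/2]$, and $\beta\in(0,1)$. There is a constant $A$, depending only on these quantities, such that the following hold for all large $N$.*

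1. *Every feasible RCP that satisfies Assumption 2 or has $k$ variables has $\mathbb P^N\{\mathcal B\}\le\beta$ whenever*
$$z^2\ge2(k-1)\ln N-3\ln\ln N+A .$$
2. *If $\beta<c_k\ln2$ and $z^2\le2(k-1)\ln N-3\ln\ln N-A$, then some RCP as in part 1 has $\mathbb P^N\{\mathcal B\}>\beta$.*
3. *Every RCP in $d$ variables, feasible or not, has $\mathbb P^N\{\mathcal B\}\le\beta$ whenever*
$$z^2\ge(2d-1)\ln N-2\ln\ln N+A .$$

*Proof.* For $z$ of order $\sqrt{\ln N}$, the normal approximations of [12, Chapter VII] give $L\sim z^2/2$ and

$$\beta_{r,k}(\epsilon)\sim\kappa\,N^{k-1}z^{-1}\mathrm e^{-z^2/2},\qquad\hat\beta_{r,d}(\epsilon)\sim\kappa'N^{d-1/2}\mathrm e^{-z^2/2},$$

where $\kappa,\kappa'>0$ do not depend on $N$ or $z$. At the stated thresholds, the arguments of $\psi$ therefore converge to constant multiples of $\mathrm e^{-A/2}$ in parts 1 and 3, and of $\mathrm e^{A/2}$ in part 2.

The ratio $\beta_{r,k}/L$ increases with $r$, and so does $\hat\beta_{r,d}/L$ for $r+d\le N\epsilon$. The three claims now follow from Theorems 3.1, 4.1, and 3.2, respectively, on taking $A$ large. $\square$

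*Remark 5.1.* In place of part 1, the bound (1.1) requires $z^2\ge2(k-1)\ln N-\ln\ln N+O(1)$. In place of part 3, it requires $z^2\ge2d\ln N-\ln\ln N+O(1)$. At our thresholds, its right-hand sides grow like $\ln N$ and $\sqrt{N\ln N}$, respectively. We do not determine the best leading coefficient in part 3. For $d\ge2$ and small $\beta$, parts 2 and 3 place it between $2d-2$ and $2d-1$.

## Appendix A. Auxiliary proofs

### A.1. Proof of Lemma 2.2

We first note the following fact. If $P[I]$ is feasible and nondegenerate, $I'\subseteq I$, and $J(I')=J(I)$, then $\mathrm{Sc}(I')=\mathrm{Sc}(I)$.

Indeed, for $i\in\mathrm{Sc}(I)$ we have $J(I'\setminus i)\le J(I\setminus i)<J(I')$, so $i\in\mathrm{Sc}(I')$. For any other $i$, the set $I'\setminus i$ contains $\mathrm{Sc}(I)$ and so has value $J(I)$.

For part 1, suppose that $J(B')\ge J(B)$ and that no member of $B'\setminus B$ lies in $W(B)$. Then $x(B)$ is feasible for $B\cup B'$. Hence $B$, $B'$, and $B\cup B'$ have the same value, and therefore the same support set.

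The members of $B\setminus B'$ are thus not support constraints. By the definition of $W(B)$, their labels exceed all labels in $B'\setminus B$. So $B'$ has the smaller label sum and is not higher than $B$, a contradiction.

For part 2, complete $\mathrm{Sc}(I)$ to a $k$-set $B$ with the members of $I\setminus\mathrm{Sc}(I)$ that carry the largest labels. Then $J(B)=J(I)$, so $x(B)=x(I)$ and $\mathrm{Sc}(B)=\mathrm{Sc}(I)$. Hence no member of $I\setminus B$ lies in $W(B)$. $\square$

### A.2. Proof of Lemma 2.3

We use the skew Bollobás inequality [13], which Alon and Kalai [1] applied to a related counting problem. It concerns finite sets with $|A_i|\le a$, $|R_i|\le w$, and $A_i\cap R_i=\emptyset$ for $i=1,\dots,p$. If $A_i\cap R_l\ne\emptyset$ whenever $i<l$, then $p\le\binom{w+a}a$.

Put $a=k-j$, and draw $n$ further labeled scenarios. To each $a$-subset $A'$ of them for which $(A,A')$ is a basis, attach the set $R$ of the other new scenarios that lie in $W(A,A')$. List these pairs by decreasing key. By Lemma 2.2(1) and the inequality just quoted, at most $\binom{w+a}a$ of them have $|R|\le w$.

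Take $w=\lfloor s'n\rfloor$ with $s'>s$. If $v(A,A')\le s$, then $|R|\le w$ with probability tending to one. Take expectations given $A$, divide by $\binom na$, and let $n\to\infty$. This bounds the probability in the lemma by $(s')^a$. Finally, let $s'\downarrow s$. $\square$

### A.3. Proof of Lemma 2.4

Draw $n$ labeled scenarios, and write $[n]=\{1,\dots,n\}$. List the bases of $\mathcal H$ in this sample as $B_1,\dots,B_p$, by decreasing key. Put $F_i=[n]\setminus B_i$, and let $R_i\subseteq F_i$ index the scenarios that lie in $W(B_i)$.

We claim that a set $G\subseteq F_i$ is contained in no earlier $F_l$ if and only if $R_i\subseteq G$.

If $R_i\subseteq G$, then $G$ meets every earlier $B_l$ by Lemma 2.2(1). Conversely, let $R_i\not\subseteq G$. The RCP is feasible, so Lemma 2.2(2) applies to $I=[n]\setminus G\supseteq B_i$. The basis it provides differs from $B_i$, because $I$ meets $R_i$. By Lemma 2.2(1), this basis is higher than $B_i$. It is therefore some $B_l$ with $l<i$, and $G\subseteq F_l$.

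The claim says that $F_1,\dots,F_p$ is a shelling of a pure simplicial complex, with restriction sets $R_i$. Its $h$-vector is $h_j=\#\{i:|R_i|=j\}$. The complex has at most $n$ vertices and its facets have size $n-k$, so $h_1\le k$.

Stanley's theorem [19] states that the $h$-vector of a pure shellable complex counts, degree by degree, a set of monomials in $h_1$ variables that is closed under taking divisors. Regard these as monomials in $k$ variables, and multiply them by all powers of one further variable. Then

$$\frac{H_w}{\binom{w+k}k},\qquad H_w\doteq h_0+\dots+h_w,$$

is the fraction of the degree-$w$ monomials in $k+1$ variables that belong to a divisor-closed set.

Deleting a uniformly chosen factor from a uniform monomial of degree $w+1$ gives a uniform monomial of degree $w$. This is because $\sum_i(\alpha_i+1)=w+k+1$ for every exponent vector $\alpha$ of degree $w$. The fraction is therefore nonincreasing in $w$.

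By the law of large numbers, its expectation at $w=\lfloor sn\rfloor$ tends to $\mu_{\mathcal H}(s)/s^k$, provided that $s=1$ or $\mu_{\mathcal H}$ is continuous at $s$. Right continuity extends the monotonicity to all $s\in(0,1]$. $\square$

### A.4. Proof of Lemma 4.2

We use three facts about a log-concave density on $\mathbb R$ with variance $\sigma^2$ [16, section 5]:

- it has mass at least $1/\mathrm e$ above its mean;
- it is at most $1/\sigma$ everywhere;
- it is at least $1/(16\sigma)$ within distance $\sigma/9$ of its mean.

Write $S=S_\pi=\sum_{i\le m}a_iE_i$, and let $S_j$ be the sum of the first $j$ terms. If $h\le\mathbb ES$, then $p_j\le1\le\mathrm e\Phi_0$ and we are done.

Otherwise, choose $\lambda\in(0,1/a_m)$ such that $S$ has mean $h$ under the tilted law $\widetilde\Pr$ with density $\mathrm e^{\lambda S}/\mathbb E\mathrm e^{\lambda S}$. Under this law the $E_i$ are independent exponentials with means $e_i=1/(1-\lambda a_i)$, which increase with $i$. Let $\sigma^2$ be the tilted variance of $S$. Since $j\le m/2$, the tilted variance of $S-S_j$ is at least $\sigma^2/2$. Both sums have log-concave densities.

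Undoing the tilt and using the density bounds, we get

$$\Phi_0\ge c_1\,\mathrm e^{-\lambda h}\,\mathbb E\mathrm e^{\lambda S}\,\min\Big\{1,\frac1{\lambda\sigma}\Big\},\qquad p_j\le\mathrm e^{-\lambda(h-S_j)}\,\mathbb E\mathrm e^{\lambda(S-S_j)}\,\min\Big\{1,\frac{\sqrt2}{\lambda\sigma}\Big\},$$

with an absolute constant $c_1>0$. Hence $p_j\le C_1\Phi_0\Lambda$, where $\Lambda=\mathrm e^{\lambda S_j}/\mathbb E\mathrm e^{\lambda S_j}$ and $C_1\ge1$ is absolute.

The numbers $e_i-1-\ln e_i$ increase with $i$. Their sum is $\lambda h-\ln\mathbb E\mathrm e^{\lambda S}$, which is at most $\ln(1/\Phi_0)$ by Chernoff's bound. Therefore

$$\widetilde{\mathbb E}\ln\Lambda=\sum_{i\le j}(e_i-1-\ln e_i)\le jL/m .$$

Also $\widetilde{\mathbb E}(\ln\Lambda)_-=\mathbb E[\Lambda(\ln\Lambda)_-]\le1$. With $g=4C_1(1+jL/m)$, Markov's inequality gives

$$\Pr\{S>h,\ \ln\Lambda>g\}=\mathbb E[p_j;\ \ln\Lambda>g]\le C_1\Phi_0\,\widetilde\Pr\{\ln\Lambda>g\}\le\Phi_0/4 .$$

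The lemma follows with $C_0=4C_1+\ln C_1$. $\square$
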